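\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\bo}{\mathbf o}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Finite width restores the functional large deviation principle for deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For infinitely wide ReLU networks on the sphere, Di Lillo, Macci and Pacchiarotti showed that the finite-dimensional distributions obey a large deviation principle with speed $L^2$ as the depth $L$ grows, and that no functional principle holds at that speed. We study networks of finite width $n$ whose last hidden layer is normalized. The infinite-width picture is correct for $L\ll n^{1/3}$. From depth $n^{1/3}$ to depth $n^{5/3}$, up to logarithmic factors, a different one holds: the centered network satisfies a full large deviation principle in the uniform topology, with speed $n^{2/3}$ and rate function $\frac32\big((\max f-\min f)/3\pi\big)^{2/3}$. Both depth exponents are sharp. As a consequence, Bayesian regression with such a network learns from a number of observations of order $n^{2/3}$, whatever the depth in this range, and the posterior concentrates on clipped copies of the regression function.
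\end{abstract}

\section{Introduction}
As its width tends to infinity, a neural network with Gaussian weights converges to a Gaussian field \cite{Neal,Hanin}. On the sphere, the covariance of this field is the $L$-fold iterate of a function $\kappa$, where $L$ is the depth. Its behaviour for large $L$ falls into three regimes \cite{DMSV,DMM}. The ReLU activation belongs to the critical one, $\kappa'(1)=1$, which is called \emph{sparse}. In this regime a deep network is nearly constant, so computing any other function is a rare event. A large deviation principle (LDP) should tell us how rare, and which functions are favoured.

At fixed depth, LDPs in the width are proved in \cite{MPT,ABH,Vogel,MPPTT} and applied to Bayesian inference in \cite{PTZ}. Di Lillo, Macci and Pacchiarotti \cite{DMP} first send the width to infinity and then let $L\to\infty$. For ReLU they obtain finite-dimensional LDPs with speed $L^2$, and they prove that there is no functional LDP at this speed. The obstruction is that distinct inputs fluctuate independently, so every non-constant continuous function has infinite cost. One is left to ask whether this is a property of deep ReLU networks or of the order of the two limits.

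We show that it comes from the order of the limits. Let $T_{n,L}$ be the output of a ReLU network of width $n$ and depth $L$, with normalized last hidden layer. Suppose that $L$ lies between $n^{1/3}$ and $n^{5/3}$, up to logarithmic factors. This includes depth proportional to width. Then the centered output satisfies a functional LDP, which informally reads
\[
\Pp(T_{n,L}\approx f)\approx\exp\Big\{-\frac32\Big(\frac{n\,(\max f-\min f)}{3\pi}\Big)^{2/3}\Big\}
\qquad\text{for every continuous }f .
\]
The speed does not depend on the depth. The rate function is not convex, and it involves neither the smoothness of $f$ nor the dimension of the sphere.

The closest work at finite width concerns the typical angle between two inputs. Its concentration is studied in \cite{BGW}, its one-layer mean and variance are computed in \cite{JN}, and a diffusion approximation is derived in \cite{LN}. Our upper bound develops this one-layer analysis into a tail estimate of Freidlin--Wentzell type \cite{FW}. The main work is the lower bound. We must show that prescribing the network on the whole sphere costs no more, to leading order, than prescribing two of its values. We do so by passing the function through a nearly one-dimensional hidden representation. Jacot \cite{Jacot} used this idea for deterministic networks of minimal norm. Here the representation has to be extracted from the random layers by perturbations that all tend to zero.

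Section~\ref{sec:pre} contains the preliminaries. Sections~\ref{sec:fdd} and~\ref{sec:fun} state the finite-dimensional and the functional results, and Section~\ref{sec:bayes} treats Bayesian regression. The proofs are collected in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}
The dimension $d\ge1$ is fixed, $N$ is the North Pole of $\Sd$, and $\osc f=\max f-\min f$. Limits are taken as $n\to\infty$, with $L=L(n)$. Positive constants $c,C$ do not depend on $n$ or $L$ and may change from line to line.

\subsection{Large deviations}
Random variables $X_n$ satisfy the LDP with speed $v_n$ and lower semi-continuous rate function $I$ if, for all open sets $O$ and closed sets $F$,
\[
\liminf\frac{\log\Pp(X_n\in O)}{v_n}\ge-\inf_OI,\qquad
\limsup\frac{\log\Pp(X_n\in F)}{v_n}\le-\inf_FI .
\]
The rate function is good if its level sets are compact \cite{DZ}. Lower bounds will come from the relative entropy inequality
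\begin{equation}\label{eq:ent}
\log\Pp(E)\ge-\big(\mathrm{KL}(\mathbb Q\,|\,\Pp)+\log2\big)/\mathbb Q(E).
\end{equation}
We also use the Kolmogorov--Chentsov estimate \cite{Kall}. If a continuous Hilbert-valued field on $\Sd$ satisfies $\E|X(x)-X(y)|^p\le M|x-y|^{ap}$ with $a\le 1$ and $ap>2d$, then its H\"older seminorm of exponent $a/2$ has $p$-th moment at most $C_{a,p,d}M$.

\subsection{Random neural networks}
Let $W_1\in\R^{n\times(d+1)}$, $W_2,\dots,W_L\in\R^{n\times n}$ and $w\in\R^n$ have independent standard Gaussian entries. For $x\in\Sd$ put
\[
H_0(x)=x,\qquad H_\ell(x)=\big(W_\ell H_{\ell-1}(x)\big)_+,\qquad
T_{n,L}(x)=\frac{\langle w,H_L(x)\rangle}{|H_L(x)|},
\]
where the positive part acts on each coordinate. If $H_L$ vanishes somewhere, set $T_{n,L}\equiv0$. Thus $T_{n,L}$ is the usual ReLU network without biases, divided by its standard deviation given the hidden layers. The variance of the hidden weights plays no role. As in \cite{DMP}, we consider two centerings,
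\[
U^{(1)}_n=T_{n,L}-T_{n,L}(N),\qquad U^{(2)}_n=T_{n,L}-\int_{\Sd}T_{n,L}(x)\,dx,
\]
where $dx$ is the uniform probability measure.

The proofs use a version of the recursion that is always defined. For $H\in\R^n$, let $\Pi(H)\in\R^{n+1}$ be the unit vector in the direction of $\big(H,(\frac12\sqrt n-|H|)_+\big)$. The map $\Pi$ is $C/\sqrt n$-Lipschitz. A \emph{layer} is the random map $u\mapsto\Pi((Wu)_+)$ on unit vectors, where $W$ is standard Gaussian with $n$ rows and as many columns as needed. We extend $W_\ell$ and $w$ by independent entries, and define $u_0(x)=x$ and $u_\ell(x)=\Pi((W_\ell u_{\ell-1}(x))_+)$. We say that \emph{the cutoff is idle} if $|(W_\ell u_{\ell-1}(x))_+|\ge\frac12\sqrt n$ for all $x$ and $\ell$. In that case $u_\ell=H_\ell/|H_\ell|$ and $T_{n,L}=\langle w,u_L\rangle$.

\subsection{The sparse regime at infinite width}
For fixed $L$, the finite-dimensional distributions of $T_{n,L}$ converge to those of the Gaussian field $T_L$ studied in \cite{DMP}. Its covariance is $\kappa_L(\langle x,y\rangle)$, where $\kappa_L$ is the $L$-th iterate of the kernel \cite{CS}
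\[
\kappa(t)=\frac1\pi\Big(\sqrt{1-t^2}+t(\pi-\arccos t)\Big).
\]
In terms of distances, an infinitely wide layer acts by the map
\begin{equation}\label{eq:phi}
\phi(r)=\sqrt{2-2\kappa(1-r^2/2)}=r-\gamma r^2+O(r^3),\qquad \gamma:=\frac1{3\pi}.
\end{equation}
This map is $C^1$ on $[0,2]$, it is analytic with $\phi'>0$ on $[0,2)$, and $cr\le\phi(r)<r$ for $r>0$. Its iterates $\phi_k$ satisfy $k\phi_k(r)\to3\pi$ for every $r>0$ \cite[Lemma 3.3]{DMP}.

\section{Results for finite-dimensional distributions}\label{sec:fdd}
Our main results hold in the following range of depths.

\begin{assumption}[Depth range]\label{ass}
$n^{1/3}(\log n)^7\le L\le n^{5/3}(\log n)^{-7}$ for all large $n$.
\end{assumption}

\begin{theorem}\label{thm:fdd}
Let $x_1,\dots,x_m$ be distinct points of $\Sd\setminus\{N\}$, and let $V_n=(U_n^{(1)}(x_i))_{i=1}^m$. For $y\in\R^m$ put $y_0=0$ and $\bar y=\frac1{m+1}\sum_{i=0}^my_i$.
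\begin{enumerate}
\item[(i)] If $L\to\infty$ and $L=o(n^{1/3})$, then $V_n$ satisfies the LDP with speed $L^2$ and good rate function $\gamma^2\sum_{i=0}^m(y_i-\bar y)^2$.
\item[(ii)] Under Assumption~\ref{ass}, $V_n$ satisfies the LDP with speed $n^{2/3}$ and good rate function
\[
\frac32\Big(\gamma\max_{0\le i,j\le m}|y_i-y_j|\Big)^{2/3}.
\]
\item[(iii)] For all large $n$, all $L$ and all $a>0$, we have $\Pp(|V_n|\ge a)\le C_ma^{-1/2}e^{-L/(5n)}$. Hence, if $L/n^{5/3}\to\infty$, the rate at speed $n^{2/3}$ is infinite at every $y\ne0$.
\end{enumerate}
\end{theorem}

The rate function in (i) is that of \cite[Theorem 3.1]{DMP}. Parts (i) and (iii) show that neither exponent in Assumption~\ref{ass} can be improved. The proofs rest on two lemmas about pairs of inputs. We call $\xi$ a \emph{noise variable} if
\[
|\xi|\le C,\qquad|\E\xi|\le C/n,\qquad\Pp(|\xi|>t)\le Ce^{-cnt^2}\quad(t>0).
\]
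If $\xi$ and $\xi'$ are noise variables, so are $\xi\pm\xi'$ and $e^{\pm\xi}-1$.

\begin{lemma}\label{lem:one}
Let $u,v$ be unit vectors at distance $r>0$, and let $r'$ be the distance between their images under a layer. The following hold uniformly in $r$.
\begin{enumerate}
\item[(a)] Outside an event of probability $Ce^{-cn}$, we have $r'=\phi(r)e^\xi$ for a noise variable $\xi$.
\item[(b)] $\E(r')^p\le(1+C_p/n)r^p$ for every $p\ge1$.
\item[(c)] For every $\varepsilon>0$ there is $\delta>0$ such that, if $r\le\delta$ and $0\le p\le\delta n$,
\[
\log\E\exp\big\{p\,(r'/\phi(r)-1)\big\}\le\big((1+\varepsilon)p^2+C_\varepsilon\big)/n .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:many}
Let $\Phi_k(D)=\phi_k(\sqrt D)^2$.
\begin{enumerate}
\item[(a)] Uniformly in $k\ge1$ and $0<D,D'\le9/4$, we have $\phi_k\le C/k$,
\[
\Phi_k'(D)\asymp(1+k\sqrt D)^{-3},\qquad
\big|\log\big(\Phi'_k(D)/\Phi'_k(D')\big)\big|\le C|\log(D/D')| .
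\]
\item[(b)] Let $r_k$ be the distance between two unit vectors after $k\le\sqrt n$ layers, with $r_0>0$. For $1\le t\le c\sqrt{n/k}$,
\[
\Pp\big(|r_k/\phi_k(r_0)-1|>Ct\sqrt{k/n}\big)\le Cke^{-t^2}.
\]
\end{enumerate}
\end{lemma}

\begin{remark}[Origin of the exponent $2/3$]
Informally, the drift $-\gamma r^2$ and the variance $2r^2/n$ of one layer give the distance $r_L$ a tail $e^{-\gamma nr}$. The output weights turn a distance $r$ into a difference $a$ at cost $a^2/(2r^2)$. The total cost is smallest for $r$ of order $n^{-1/3}$, where it equals $\frac32(\gamma na)^{2/3}$.
\end{remark}

\section{Functional results}\label{sec:fun}
Let $\mathcal C_1$ and $\mathcal C_2$ be the subspaces of $C(\Sd)$ defined by $f(N)=0$ and by $\int f\,dx=0$, with the uniform norm. Put
\[
I(f)=\frac32\Big(\frac{\osc f}{3\pi}\Big)^{2/3}.
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $a>0$, $\varepsilon>0$ and $f\in C(\Sd)$,
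\begin{align}
\limsup n^{-2/3}\log\Pp(\osc T_{n,L}\ge a)&\le-\tfrac32(\gamma a)^{2/3},\label{eq:up}\\
\liminf n^{-2/3}\log\Pp(\|T_{n,L}-f\|_\infty<\varepsilon)&\ge-I(f).\label{eq:low}
\end{align}
Consequently, for $i=1,2$, the sequence $U_n^{(i)}$ satisfies the LDP in $\mathcal C_i$ with speed $n^{2/3}$ and rate function $I$.
\end{theorem}

The last assertion follows at once from the two estimates, because $I$ is an increasing function of the oscillation and centering is a continuous map that preserves the oscillation. The rate function is continuous but not good. In particular the sequences are not exponentially tight, and the theorem cannot be obtained by the usual passage from finite-dimensional distributions.

Below depth $n^{1/3}$, the negative result of \cite[Theorem 4.2]{DMP} persists.

\begin{theorem}\label{thm:fail}
If $L\to\infty$ and $L=o(n^{1/3})$, then $U^{(1)}_n$ satisfies no LDP in $\mathcal C_1$ with speed $L^2$.
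\end{theorem}

The proof of \eqref{eq:low} constructs a network in four steps. A linear trace of a chosen function $g$ survives the first $n^{1/3}(\log n)^5$ layers. The image of the sphere is then shrunk until the layers act linearly on it. Next it is flattened to a segment with coordinate $g$. Finally the segment is expanded to length of order $n^{-1/3}$. Only the expansion and the output weights contribute to the rate.

The expansion bends the segment, and we must correct for this in advance. Let $a$ and $b$ be the squared distances of a point from the two ends, in units of the squared chord. Then
\[
s=\tfrac12(1+a-b),\qquad h=a-s^2=b-(1-s)^2
\]
are its position along the chord and its squared height above it.

\begin{lemma}\label{lem:ode}
For $s_0\in[0,1]$, the solution of
\begin{equation}\label{eq:ode}
\dot a=2(a-a^{3/2}-h),\qquad\dot b=2(b-b^{3/2}-h),\qquad(a,b)(0)=(s_0^2,(1-s_0)^2)
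\end{equation}
stays in $[0,1]^2$. For each $\tau\ge0$, the map $\Theta_\tau:s_0\mapsto s(\tau)$ is an increasing homeomorphism of $[0,1]$.
\end{lemma}

\begin{remark}[Scope]
We do not treat the logarithmic windows around $n^{1/3}$ and $n^{5/3}$, or other activations of the sparse regime. We also make no claim for the unnormalized output, whose log-normal amplitude \cite{HN} is a competing source of large deviations.
\end{remark}

\section{Some consequences for Bayesian regression}\label{sec:bayes}
Fix $f_*\in C(\Sd)$. We observe $Y_i=f_*(X_i)+\epsilon_i$ for $i\le m$, where the $X_i$ are uniform on $\Sd$, the $\epsilon_i$ are standard Gaussian, and all are independent. The prior is the law of $T_{n,L}$. For a compact interval $J$, possibly a point, let $f_J(x)$ be the point of $J$ nearest to $f_*(x)$.

\begin{theorem}\label{thm:bayes}
Let Assumption~\ref{ass} hold and let $m/n^{2/3}\to\theta\in(0,\infty)$. Let $\mathcal M$ be the set of functions $f_J$ for which $J$ minimizes
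\[
\mathcal E(J)=\frac\theta2\|f_*-f_J\|_{L^2}^2+\frac32(\gamma|J|)^{2/3}.
\]
Then, for every $\varepsilon>0$, the posterior mass of $\{f:\operatorname{dist}_{L^2}(f,\mathcal M)>\varepsilon\}$ tends to zero in probability.
\end{theorem}

\begin{remark}
For small $\theta$ the only minimizer is the mean of $f_*$, since the gain in fit is bounded and at most linear in $|J|$. As $\theta\to\infty$ the minimizers converge to $f_*$. By contrast, the infinite-width prior has $\Pp(\osc T_L>\varepsilon)\le e^{-c_\varepsilon L^2}$ for large $L$, by Gaussian concentration. Since $L^2\gg m$, its posterior remains near the constants for every $\theta$.
\end{remark}

\appendix
\section{Proofs}\label{app}
For nonzero vectors $y,z$ we have
\begin{equation}\label{eq:id}
\Big|\frac y{|y|}-\frac z{|z|}\Big|^2=\frac{|y-z|^2-(|y|-|z|)^2}{|y||z|}.
\end{equation}
We also use the sub-Gaussian form of Azuma's maximal inequality. Let each $\xi_j$ be a noise variable conditionally on the past, and let $q_j$ be predictable with deterministic bounds $|q_j|\le\bar q_j$. Then, with probability at least $1-2e^{-t^2}$,
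\begin{equation}\label{eq:az}
\max_k\Big|\sum_{j\le k}q_j\xi_j\Big|\le\frac Cn\sum_j\bar q_j+Ct\Big(\frac1n\sum_j\bar q_j^2\Big)^{1/2}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:one}}
Write $X=(Wu)_+$, $Y=(Wv)_+$, $\phi=\phi(r)$, and
\[
S_1=\frac{2|X|^2}n,\qquad S_2=\frac{2|Y|^2}n,\qquad S_3=\frac{2|X-Y|^2}{n\phi^2},\qquad S_4=\frac{S_1-S_2}\phi .
\]
The vector $S=(S_1-1,S_2-1,S_3-1,S_4)$ is an average of $n$ independent centered vectors. Their sub-exponential norms are bounded uniformly in $r$, because $|X_i-Y_i|\le|(W(u-v))_i|$ and $\phi\ge cr$. By Bernstein's inequality \cite{Ver}, $\Pp(|S|>t)\le Ce^{-cnt^2}$ for $t\le1$.

Let $\mathcal G=\{|S|\le c_0\}$ for a small constant $c_0$. On $\mathcal G$ we have $|X|,|Y|\ge\frac12\sqrt n$, and \eqref{eq:id} gives
\begin{equation}\label{eq:ratio}
\Big(\frac{r'}\phi\Big)^2=\frac{S_3-S_4^2/(\sqrt{S_1}+\sqrt{S_2})^2}{\sqrt{S_1S_2}} .
\end{equation}
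Hence, on $\mathcal G$, both $\log(r'/\phi)$ and $r'/\phi-1$ equal $\bar\psi+O(|S|^2)$, where $\bar\psi$ is the average of the centered variables
\[
\psi_i=(X_i-Y_i)^2/\phi^2-(X_i^2+Y_i^2)/2 .
\]
This proves (a), with $\xi=\mathbf 1_{\mathcal G}\log(r'/\phi)$.

We always have $r'/\phi\le C|Z|/\sqrt n$, where $Z=W(u-v)/r$ is standard Gaussian. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bad}
\E[e^{pr'/\phi};\mathcal G^c]\le Ce^{-cn}\qquad(0\le p\le cn).
\end{equation}
Together with $\E e^{p\xi}\le1+C_p/n$ and $\phi\le r$, this proves (b).

As $r\to0$, the variable $\psi_1$ converges in law to $\mathbf 1_{\{\zeta_1>0\}}(\zeta_2^2-\zeta_1^2)$, with $\zeta_1,\zeta_2$ independent standard Gaussians. Its variance therefore tends to $2$. For conjugate exponents $q,q'$ and $\delta$ small enough,
\begin{align*}
\E[e^{p(r'/\phi-1)};\mathcal G]
&\le\big(\E e^{qp\bar\psi}\big)^{1/q}\,\E[e^{Cq'p|S|^2};\mathcal G]^{1/q'}\\
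&\le\exp\Big\{\frac{qp^2}{2n}(\operatorname{Var}\psi_1+C\delta)+\frac{Cp}n\Big\}.
\end{align*}
Take $q$ close to $1$ and then $\delta$ small. Using $Cp\le\varepsilon p^2/2+C_\varepsilon$ and \eqref{eq:bad}, we obtain (c).

\subsection{Proof of Lemma \ref{lem:many}}
Let $G(y)=1/\phi(1/y)$ for $y\ge1/2$, and let $G_k$ be its iterates. By \eqref{eq:phi} and the properties listed after it, $c\le G(y)-y\le C$ and $G'(y)=1+O(y^{-2})$. For $y\ge2/3$ we also have $G'(y)\ge c$ and $G''(y)=O(y^{-3})$. Thus $G_k(y)\asymp y+k$. The chain rule then gives $G_k'(y)\asymp1$ and $(\log G_k')'(y)=O(y^{-2})$ for $y\ge2/3$. Part (a) follows from
\[
\Phi_k'(y^{-2})=G_k'(y)\big(y/G_k(y)\big)^3 .
\]

For (b), put $y_j=1/r_j$, $\bar y_j=G_j(y_0)$ and $\Delta_j=y_j-\bar y_j$. Discard the exceptional events of Lemma~\ref{lem:one}(a), and stop when $|\Delta_j|>\bar y_j/2$. Before that time,
\[
\Delta_{j+1}=\Delta_j+O(\bar y_j^{-2}|\Delta_j|)+G(y_j)(e^{-\xi_j}-1),\qquad G(y_j)\le C\bar y_j .
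\]
By \eqref{eq:az}, outside probability $2ke^{-t^2}$, the sum of the last terms up to each time $j\le k$ is $O(\bar y_jt\sqrt{k/n})$. The sequence $\bar y_j$ increases and $\sum\bar y_j^{-2}\le C$. Gronwall's lemma therefore gives $|\Delta_j|\le C\bar y_jt\sqrt{k/n}$. In particular the stopping does not occur, and (b) follows.

\subsection{Proof of Lemma \ref{lem:ode}}
The vector field is $C^1$, and $\partial_ah=1-s$, $\partial_bh=s$. Consider the convex set $\mathcal D=\{(a,b)\in[0,1]^2:h\ge0\}$. Where $h=0$ we have $\dot h=4s^2(1-s)^2\ge0$. Where $a=1$ we have $\dot a=-2h\le0$, and likewise for $b$. The corners $(0,1)$ and $(1,0)$ are fixed. Thus $\mathcal D$ is invariant, $s$ stays in $[0,1]$, and $\Theta_\tau$ fixes $0$ and $1$.

The vector $(\partial_{s_0}a,-\partial_{s_0}b)$ starts at $(2s_0,2-2s_0)$. It solves a linear system whose off-diagonal coefficients are $2s\ge0$ and $2(1-s)\ge0$. Such a system preserves the set of nonzero vectors with nonnegative entries; see, e.g., \cite{Smith}. Hence $\Theta_\tau'>0$.

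\subsection{Proof of Theorem \ref{thm:main}: the upper bound}\label{app:up}
\emph{Two inputs.} Let $r_\ell=|u_\ell(x)-u_\ell(y)|$. Fix $\varepsilon\in(0,1/3)$ and put $\lambda=(1-3\varepsilon)\gamma n$. Take $\delta$ as in Lemma~\ref{lem:one}(c), so small that $\phi(r)\le r-(1-\varepsilon)\gamma r^2$ on $[0,\delta]$.

The function $r-\phi(r)$ is bounded below by a positive constant on $[\delta/2,2]$. By Lemma~\ref{lem:one}(a), there is a constant $\ell_0$ such that the events $E_\ell=\{r_j\le\delta\text{ for }\ell_0\le j\le\ell\}$ satisfy $\Pp(E_L^c)\le CLe^{-cn}$.

Put $\bar r=n^{-1/3}/\log n$. For $r\le\delta$, Lemma~\ref{lem:one}(c) with $p=\lambda\phi(r)$ and the inequality $r^2\ge2r\bar r-\bar r^2$ give
\[
\log\E e^{\lambda r'}\le\lambda(r-\varepsilon\gamma r^2)+C_\varepsilon/n\le(1-2\varepsilon\gamma\bar r)\lambda r+Cn\bar r^2 .
\]
By Jensen's inequality, $m_\ell=\log\E[e^{\lambda r_\ell};E_\ell]$ satisfies
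\[
m_{\ell+1}\le(1-2\varepsilon\gamma\bar r)m_\ell+Cn\bar r^2,\qquad m_{\ell_0}\le n .
\]
Since $\bar rL\ge(\log n)^6$, we get $m_L\le C_\varepsilon n\bar r=o(n^{2/3})$. Given the hidden layers, $\langle w,u_L(x)-u_L(y)\rangle$ is Gaussian with variance $r_L^2$. Moreover $\lambda r+a^2/(2r^2)\ge\frac32(\lambda a)^{2/3}$ for all $r>0$. Hence, uniformly in $x$ and $y$,
\begin{equation}\label{eq:two}
\Pp\big(|\langle w,u_L(x)-u_L(y)\rangle|\ge a\big)\le2\exp\big\{-\tfrac32(\lambda a)^{2/3}+o(n^{2/3})\big\}+CLe^{-cn}.
\end{equation}

\emph{All inputs.} This paragraph uses only $L=o(n^{5/3})$. By Lemma~\ref{lem:one}(b), $\E r_\ell^p\le e^{o(n^{2/3})}|x-y|^p$ for each fixed $p$. Fix $\eta>0$. By the Kolmogorov--Chentsov estimate, the fields $u_1,\dots,u_L$ and $\langle w,u_L\rangle$ have $\frac12$-H\"older seminorms at most $e^{\eta n^{2/3}}$, outside probability $\exp\{-(p\eta-o(1))n^{2/3}\}$. Take a net of mesh $e^{-3\eta n^{2/3}}$ with $O(e^{3d\eta n^{2/3}})$ points. Outside probability $Ce^{-cn}$, we have $\|W_\ell\|\le3\sqrt n$ and $|(W_\ell u_{\ell-1}(x))_+|\ge0.6\sqrt n$ for all $\ell$ and all points of the net. Since $p$ is arbitrary,
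\begin{equation}\label{eq:idle}
n^{-2/3}\log\Pp(\text{the cutoff is not idle})\to-\infty .
\end{equation}
Outside the same events, $\osc T_{n,L}$ differs by $o(1)$ from the oscillation over the net.

Sum \eqref{eq:two}, with $a-\eta$ in place of $a$, over all pairs in the net. Letting $\eta,\varepsilon\to0$ proves \eqref{eq:up}.

\subsection{Proof of Theorem \ref{thm:main}: the lower bound}
For constant $f$, \eqref{eq:low} follows from \eqref{eq:up} and \eqref{eq:idle}, because $\langle w,u_L(N)\rangle$ is standard Gaussian. So let $\omega=\osc f>0$. Fix a small $\eta>0$ and set
\[
g=\Theta_{1/\eta}^{-1}\big((f-\min f)/\omega\big).
\]
Choose $x_0,x_1$ with $g(x_0)=0$ and $g(x_1)=1$, and put
\[
k_1=\lceil n^{1/4}\rceil,\qquad k_2=\lceil n^{1/3}(\log n)^5\rceil,\qquad K=\lceil n^{1/3}(\log n)^3\rceil .
\]
We construct a modified network that is close to $f$ with probability tending to one, and then we bound its relative entropy. Each step below succeeds with probability tending to one, given the previous ones. If a step fails, no further modification is made. The current map from $\Sd$ to unit vectors is always denoted by $u$, and all error terms are uniform in $x$.

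\medskip\noindent\emph{Steered layers.}
Let $\bo,\be$ be orthonormal vectors and let $\alpha,\beta\in[-1,1]$, all determined by the past. Let $A$ be the linear map that multiplies $\bo$ by $e^\alpha$, multiplies $\be$ by $e^\beta$, and fixes their orthogonal complement. A \emph{steered layer} is the map $u\mapsto Au/|Au|$ followed by an independent layer.

By \eqref{eq:id}, the steering map is $e^{|\alpha|+|\beta|}$-Lipschitz. If $u,v$ lie within $O(R)$ of $\bo$, then $|Au|=e^\alpha(1+O(R^2))$, and both $\langle u-v,\bo\rangle$ and $|Au|-|Av|$ are $O(R|u-v|)$. So steering changes their squared distance to
\begin{equation}\label{eq:steer}
e^{-2\alpha}\big(|u-v|^2+(e^{2\beta}-1)\langle u-v,\be\rangle^2\big)\big(1+O(R^2)\big).
\end{equation}

\medskip\noindent\emph{Uniformity.}
Call $u$ \emph{regular} if $|u(x)-u(y)|\le n^C|x-y|^{1/C}$. Suppose that we apply to a regular map at most $n$ steered layers with $\sum(|\alpha_j|+|\beta_j|)=O(\log n)$. By Lemma~\ref{lem:one}(b) and the Kolmogorov--Chentsov estimate, all the resulting maps are regular with probability tending to one. We use \eqref{eq:az} and Lemma~\ref{lem:many}(b) with $t=\log n$, so their failure probabilities are smaller than any power of $n$. A union bound over a net of polynomial size then makes the estimates hold for all $x$, with an additional error $n^{-100}$. The same net shows that the cutoff is idle in these layers.

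We shall also send auxiliary unit vectors, called \emph{markers}, through the layers. To two nearby markers $y^\pm$ we attach
\begin{gather*}
R=|y^+-y^-|,\qquad\be=\frac{y^+-y^-}R,\qquad\bo=\frac{y^++y^-}{|y^++y^-|},\\
a(x)=\frac{|u(x)-y^-|^2}{R^2},\qquad b(x)=\frac{|u(x)-y^+|^2}{R^2}.
\end{gather*}
With $s$ and $h$ as in Lemma~\ref{lem:ode}, we have $\langle\be,u(x)\rangle=R(s(x)-\frac12)$.

\begin{lemma}\label{lem:track}
Let $u$ be regular, and suppose that $(a,b)=(g_0^2,(1-g_0)^2)+o(1)$ for some $g_0:\Sd\to[0,1]$. Let $\bar R_0=R,\bar R_1,\dots,\bar R_K\ge n^{-21}$ be given, and put
\[
\alpha_j=\log(\bar R_j/\bar R_{j+1}),\qquad\beta_j=\gamma\bar R_j\qquad(0\le j<K).
\]
Assume that $|\alpha_j|+\beta_j=O(n^{-1/3})$, $\sum|\alpha_j|=O(\log n)$ and $\sum\beta_j\to\tau<\infty$. Apply $K$ steered layers with these parameters, taking $\bo,\be$ from the current markers. Then, with probability tending to one,
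\[
R_j=(1+o(1))\bar R_j\ \text{ and }\ a_j,b_j\le2\ \text{ for all }j,\qquad s_K=\Theta_\tau(g_0)+o(1).
\]
If $\tau=0$, then moreover $s_K-\frac12=(1+o(1))(s_0-\frac12)+O(n^{-3/10})$.
\end{lemma}

\begin{proof}
Fix $x$ and put $X_j=\log(R_j/\bar R_j)$. Stop when $|X_j|>1$ or $\max(a_j,b_j)>2$. Before that time $R_j\asymp\beta_j$, and the three points lie within $O(R_j)$ of $\bo$.

By \eqref{eq:steer}, steering multiplies $R_j$ by $e^{\beta_j-\alpha_j}$ and subtracts $(1-e^{-2\beta_j})h_j$ from $a_j$ and from $b_j$, up to relative errors $O(R_j^2)$. By Lemma~\ref{lem:one}(a), the layer then multiplies each of the three distances $r$ by $\exp(-\gamma r+O(r^2)+\xi)$, each with its own noise variable. Therefore
\begin{align*}
X_{j+1}&=X_j+\beta_j(1-e^{X_j})+O(n^{-1/3}\beta_j)+\xi_j,\\
a_{j+1}&=a_j+2\beta_j(a_j-a_j^{3/2}-h_j)+O\big((n^{-1/3}+|X_j|)\beta_j\big)+q_j\xi_j',
\end{align*}
and similarly for $b_j$. Here $\xi_j,\xi_j'$ are noise variables given the past, and $q_j$ is bounded and predictable.

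By \eqref{eq:az}, all partial sums of the noise terms are $O(\sqrt{K/n}\log n)=O(n^{-3/10})$. As $\sum\beta_j$ is bounded, Gronwall's lemma gives $X_j=O(n^{-3/10})$. Thus $(a_j,b_j)$ is the Euler scheme for \eqref{eq:ode} with steps $\beta_j$, perturbed by terms whose partial sums are $O(n^{-3/10})$. It stays within $o(1)$ of the solution, and by Lemma~\ref{lem:ode} the stopping does not occur.

Finally, the drift of $a_j-b_j=2s_j-1$ is $O(\beta_j|a_j-b_j|)$, because $h_j$ cancels. Gronwall's lemma gives the last assertion.
\end{proof}

\medskip\noindent\emph{Step 1: a trace of $g$ survives $2+k_1+k_2$ ordinary layers.}
Say that $u$ \emph{carries $g$ with amplitude $\varrho$} if there is a unit vector $\be\perp u(x_0)$ with
\[
\langle\be,u(x)\rangle=\varrho\,(g(x)+o(1)).
\]
If some vector $v$ satisfies $\langle v,u(x)\rangle=\sigma(g(x)+o(1))$, then $u$ carries $g$ with amplitude at least $\sigma/|v|$. Indeed, since $g(x_0)=0$, we may remove from $v$ its component along $u(x_0)$ and normalize.

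The Taylor coefficients of $\kappa$ are nonnegative, and those of degree one and of every even degree are positive. So all Taylor coefficients of $\kappa_2$ are positive. A signed measure that annihilates every $\kappa_2(\langle\cdot,y\rangle)$ therefore has vanishing moments, and these functions span a dense subspace of $C(\Sd)$. Choose combinations $\sum_ic_i\kappa_2(\langle\cdot,y_i\rangle)$ converging to $g$, with at most $\log n$ terms and with $\sum|c_i|\le\log n$. Lemma~\ref{lem:many}(b), used for $v=\sum c_iu_2(y_i)$, shows that $u_2$ carries $g$ with amplitude at least $1/\log n$.

We next transport this trace. Suppose that $u$ carries $g$ with amplitude $\varrho$, and let $\bo=u(x_0)$. Let $\mu\in(0,1]$ either equal $1$ or satisfy $\sup_x|u(x)-\bo|=o(\mu)$. Put $\delta=1/\log n$, add $2n$ new orthonormal directions $\mathbf n_j^\pm$, and define the markers
\[
y_j^\pm=\sqrt{1-\mu^2}\,\bo\pm\mu\delta\,\be+\mu\sqrt{1-\delta^2}\,\mathbf n_j^\pm\qquad(1\le j\le n).
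\]
They satisfy
\[
|u(x)-y_j^\pm|^2=D(x)\mp2\mu\delta\langle\be,u(x)\rangle,\qquad D(x)=2-2\sqrt{1-\mu^2}\,\langle\bo,u(x)\rangle .
\]
Both values are $(1+o(1))D(x_0)$, and $D(x_0)\asymp\mu^2$. Two distinct markers are at squared distance $2\mu^2(1-\delta^2)$ if their signs agree, and $2\mu^2(1+\delta^2)$ otherwise.

Apply $k$ layers, with $1/\mu\le k\le k_2$, and denote images by a tilde. By Lemma~\ref{lem:many}, each squared distance $D$ becomes $\Phi_k(D)+O(\mathcal N)$, where $\mathcal N=k^{-3/2}n^{-1/2}\log n$. Let $v=\frac1n\sum_j(\tilde y_j^+-\tilde y_j^-)$. Writing inner products in terms of distances and using Lemma~\ref{lem:many}(a), we find
\begin{align*}
\langle v,\tilde u(x)\rangle&=\sigma(g(x)+o(1))+O(\mathcal N),\qquad
\sigma=2\mu\delta\varrho\,\Phi_k'(D(x_0))\asymp\delta\varrho\,k^{-3}\mu^{-2},\\
|v|^2&=\Phi_k\big(2\mu^2(1+\delta^2)\big)-\big(1-\tfrac1n\big)\Phi_k\big(2\mu^2(1-\delta^2)\big)+O(\mathcal N)\\
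&\le C(\delta^2k^{-3}\mu^{-1}+\mathcal N).
\end{align*}
Suppose that
\begin{equation}\label{eq:snr}
n^{1/2}k^{-3/2}\varrho\,\mu^{-2}\ge n^{1/9}.
\end{equation}
Since $\varrho\le C\mu$, the term $\mathcal N$ is then negligible in both estimates. Hence $\tilde u$ carries $g$ with amplitude at least $c(k\mu)^{-3/2}\varrho$. Its image has diameter at most $C/k$.

Use this first with $(\mu,k)=(1,k_1)$, and then with $(\mu,k)=(k_1^{-1}\log n,k_2)$. Both times the left side of \eqref{eq:snr} is at least $n^{1/8-o(1)}$. We obtain a regular map whose image has diameter at most $C/k_2$ and which carries $g$ with amplitude $\varrho\ge k_2^{-3/2}n^{-o(1)}$.

\medskip\noindent\emph{Step 2: shrinking.}
Put $R=k_2^{-1}\log n$ and $y^\pm=\sqrt{1-R^2/4}\,u(x_0)\pm\frac R2\be$. Then $a$ and $b$ equal $\frac14+o(1)$, and
\[
s-\tfrac12=\nu\,(g+o(1)),\qquad\nu=\varrho/R\in[n^{-1/5},1].
\]
Apply Lemma~\ref{lem:track} with $g_0\equiv\frac12$ and with $\bar R_j$ decreasing geometrically to $n^{-20}$. Here $\tau=0$, because $KR\to0$. Since $n^{-3/10}=o(\nu)$, at the end we have
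\begin{equation}\label{eq:small}
|u(x)-\bo|\le3n^{-20},\qquad\langle\be,u(x)\rangle=n^{-20}\nu\,(g(x)+o(1)).
\end{equation}
In this step $n\sum(\alpha_j^2+\beta_j^2)\le Cn\big((\log n)^2/K+KR^2\big)=o(n^{2/3})$.

\medskip\noindent\emph{Step 3: flattening.}
This step uses all remaining layers except the last $K$. By Assumption~\ref{ass}, their number $L'$ is at least $K$. Describe unit vectors near $\bo$ by the coordinate $v=u/\langle u,\bo\rangle-\bo\in\bo^\perp$. In this coordinate steering is linear: it multiplies $\be$ by $e^{\beta-\alpha}$, and vectors orthogonal to $\be$ by $e^{-\alpha}$.

For the layer that follows, let $\Lambda$ be the projection on the coordinates where $W\bo$ is positive, and let $k$ be their number. Put $\bo'=\Lambda W\bo/|\Lambda W\bo|$, and let $\Gamma$ be $\Lambda W$ followed by the projection on $(\bo')^\perp$. If $W(\bo+v)$ and $W\bo$ have the same signs and the cutoff is idle, the layer acts by
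\begin{equation}\label{eq:proj}
v\longmapsto\frac{\Gamma v}{|\Lambda W\bo|+\langle\bo',Wv\rangle}.
\end{equation}
Given $W\bo$, the restriction of $\Gamma$ to $\bo^\perp$ is a standard Gaussian map into a space of dimension $k-1$. We stop if $k<n/3$, which has probability at most $Le^{-cn}$.

Let $M_j$ be the product, over the first $j$ layers of this step, of the steering maps and the maps $\Gamma/|\Lambda W\bo|$. Put $\lambda_j=|M_j\be|$ and $\be_j=M_j\be/\lambda_j$. We steer along the current image of $\bo$ and along $\be_j$, with
\[
\beta_j=\begin{cases}4K^{-1}\log n,&j<K,\\4/n,&j\ge K,\end{cases}\qquad
\alpha_j=\beta_j+\iota\,[\log\lambda_j],\qquad\iota=\frac{(\log n)^3}n,
\]
where $[\,\cdot\,]$ denotes truncation to $[-1,1]$. By Assumption~\ref{ass},
\[
n\sum(\alpha_j^2+\beta_j^2)\le Cn\big((\log n)^2/K+L\iota^2\big)=o(n^{2/3}).
\]

The ratio $|\Gamma\be_j|/|\Lambda W\bo|$ is the limit of $r'/\phi(r)$ as $r\to0$, and the proof of Lemma~\ref{lem:one}(a) applies to it unchanged. So $\log\lambda_{j+1}=(1-\iota)\log\lambda_j+\xi_j$ as long as $|\log\lambda_j|\le1$. Applying \eqref{eq:az} with geometric weights for each $j$ gives
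\[
\max_j|\log\lambda_j|=O\big((n\iota)^{-1/2}\log n\big)=o(1).
\]

Now write
\[
M_jv/\lambda_j=\langle\be+\chi_j,v\rangle\,\be_j+B_jv,\qquad\chi_j\perp\be,\quad B_jv\perp\be_j .
\]
Initially $\chi_0=0$ and $\|B_0\|_F^2\le n$, in the Frobenius norm. At the next layer, the map $e^{-\beta_j}\Gamma B_j/|\Gamma\be_j|$ splits into two parts. Its component along $\be_{j+1}$ gives $\chi_{j+1}-\chi_j$, and the rest is $B_{j+1}$. Given the past and $W\bo$, the map $\Gamma B_j$ is centered Gaussian and independent of $\Gamma\be_j$, and $\E|\Gamma\be_j|^{-2}=1/(k-3)\le4/n$. Hence $\chi_j$ is a martingale and, conditionally,
\[
\E|\chi_{j+1}-\chi_j|^2\le\frac4n\|B_j\|_F^2,\qquad
\E\|B_{j+1}\|_F^2=e^{-2\beta_j}\frac{k-2}{k-3}\|B_j\|_F^2\le e^{-\beta_j}\|B_j\|_F^2 .
\]
It follows that $\E\|B_j\|_F^2\le n^{-3}$ for $j\ge K$, and that $\E|\chi_{L'}|^2\le5K$. By the maximal inequalities, with probability tending to one,
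\[
\max_j|\chi_j|\le\sqrt K\log n,\qquad\max_j\|B_j\|_F\le n,\qquad\|B_{L'}\|_F\le1/n .
\]

With probability tending to one, at every layer we also have $\|W\|\le3\sqrt n$, $|\Lambda W\bo|\ge0.6\sqrt n$, and $|(W\bo)_i|>n^{-9}$ for all $i$. As $\|M_j\|\le Cn$, induction on $j$ using \eqref{eq:small} shows that \eqref{eq:proj} applies to every input at every layer. Indeed, the first $j$ layers act by
\[
v\mapsto M_jv/(1+\langle\mathbf p_j,v\rangle),\qquad|\mathbf p_j|\le Cjn\le n^3,
\]
so all the vectors $v$ remain $O(n^{-19})$. In particular the cutoff is idle and regularity is preserved.

The conditional law of $\chi_{L'}$ is invariant under rotations that fix the initial $\bo$ and $\be$. To see this, multiply the first weight matrix of the step on the right by such a rotation, which leaves the steering unchanged. Concentration on the sphere and a net now give
\[
|\langle\chi_{L'},v(x)\rangle|\le Cn^{-20}\sqrt{K/n}\,(\log n)^2=o(n^{-20}\nu).
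\]
By \eqref{eq:small}, the coordinate of the input $x$ at the end of this step is
\begin{equation}\label{eq:flat}
n^{-20}\nu\,\big(g(x)\,\be_{L'}+o(1)\big).
\end{equation}

\medskip\noindent\emph{Step 4: expanding.}
Take $y^-=u(x_0)$ and $y^+=u(x_1)$. By \eqref{eq:flat}, we have $R\in[n^{-21},n^{-19}]$ and $(a,b)=(g^2,(1-g)^2)+o(1)$. Let $z_*=(\omega^2/\gamma)^{1/3}$ and
\[
z(t)=z_*(1+\gamma z_*t)^{-1-\eta},\qquad\bar R_{K-j}=n^{-1/3}z(jn^{-1/3})\,e^{-\vartheta j},
\]
where $\vartheta\asymp K^{-1}\log n$ is chosen so that $\bar R_0=R$. Since $n^{1/3}\vartheta\to0$ and $n^{1/3}K\vartheta^2\to0$, the parameters of Lemma~\ref{lem:track} satisfy
\begin{gather}
\sum\beta_j\to\gamma\int_0^\infty z\,dt=\frac1\eta,\notag\\
n^{1/3}\sum(\alpha_j^2+\beta_j^2)\to\int_0^\infty\big((z'/z)^2+\gamma^2z^2\big)dt\le2(1+\eta)^2\gamma z_* .\label{eq:cost}
\end{gather}
By that lemma and the definition of $g$, the last hidden layer satisfies
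\begin{equation}\label{eq:last}
\langle\be,u(x)\rangle=\frac{z_*n^{-1/3}}\omega\big(f(x)-\bar f+o(1)\big),\qquad\bar f=\tfrac12(\max f+\min f).
\end{equation}
Throughout this step, $|u(x)-\bo|=O(n^{-1/3})$.

\medskip\noindent\emph{Step 5: the change of measure.}
We now define a law $\mathbb Q$ for the weights of the true network. By homogeneity, as long as the cutoff is idle, a steered layer is a true layer with weight matrix $WA$. Given the past, the relative entropy of this matrix with respect to a standard Gaussian one is at most $Cn(\alpha^2+\beta^2)$. We use these weights in Steps 2 and 3, at total cost $o(n^{2/3})$. Step 1 costs nothing.

In Step 4 we save a factor of two by not steering inactive neurons. Start from $WA$. Replace each row $\mathbf w$ with $\langle\mathbf w,\bo\rangle\le-\eta$ by an independent standard Gaussian row conditioned on the same inequality. With probability tending to one, all old and new rows satisfy $\sup_x|\langle\mathbf w,u(x)-\bo\rangle|<\eta$, by the net argument. The replaced neurons are then inactive at every input, both before and after the replacement. So the network is unchanged.

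To compute the cost, put $\zeta_1=\langle\mathbf w,\bo\rangle$ and $\zeta_2=\langle\mathbf w,\be\rangle$. A row of $WA$ has density
\[
1+\alpha(\zeta_1^2-1)+\beta(\zeta_2^2-1)+O(\alpha^2+\beta^2)
\]
with respect to the standard Gaussian law, where the error is measured in $L^3$. The replacement averages this density over $\{\zeta_1\le-\eta\}$, where it becomes $1+O(\eta|\alpha|)$. Since $y\log y-y+1=\frac12(y-1)^2+O(|y-1|^3)$, the relative entropy of one row is
\[
\tfrac12\E\big[(\alpha(\zeta_1^2-1)+\beta(\zeta_2^2-1))^2;\zeta_1>0\big]+\big(O(\eta)+o(1)\big)(\alpha^2+\beta^2).
\]
The first term equals $\frac12(\alpha^2+\beta^2)$. By \eqref{eq:cost}, Step 4 costs at most $(1+C\eta+o(1))\gamma z_*n^{2/3}$.

For the output weights take $w=w_0+\omega z_*^{-1}n^{1/3}\be$, where $w_0$ is standard Gaussian conditioned on $|\langle w_0,\bo\rangle-\bar f|<\varepsilon/2$. This costs $\omega^2n^{2/3}/(2z_*^2)+O(1)$. The net argument gives $\langle w_0,u(x)-\bo\rangle=o(1)$. By \eqref{eq:last},
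\[
\mathbb Q(\|T_{n,L}-f\|_\infty<\varepsilon)\to1 .
\]
The chain rule and the convexity of relative entropy bound $\mathrm{KL}(\mathbb Q\,|\,\Pp)$ by the sum of the conditional costs. Therefore
\[
\limsup n^{-2/3}\mathrm{KL}(\mathbb Q\,|\,\Pp)\le(1+C\eta)\gamma z_*+\frac{\omega^2}{2z_*^2}\le(1+C\eta)I(f).
\]
Apply \eqref{eq:ent} and let $\eta\to0$. This proves \eqref{eq:low}.

\subsection{Proof of Theorems \ref{thm:fdd} and \ref{thm:fail}}
For (i), use Lemma~\ref{lem:many}(b) with $t=\varepsilon\sqrt{n/L}$, and note that $n/L\gg L^2$. By \eqref{eq:idle} and $L\phi_L(r)\to3\pi$, the following holds outside an event that is superexponentially small at speed $L^2$. Given the hidden layers, $V_n$ is centered Gaussian with covariance $L^{-2}(B+O(\varepsilon))$, where $B_{ij}=\frac{9\pi^2}2(1+\delta_{ij})$. The matrix $B$ is invertible. Comparing Gaussian densities and letting $\varepsilon\to0$ gives the LDP with rate $\frac12\langle y,B^{-1}y\rangle$, which is the stated function.

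For (ii), apply Theorem~\ref{thm:main} to preimages of open and closed sets under the evaluation map. By Tietze's theorem, the least oscillation of a continuous function with prescribed values $y_0,\dots,y_m$ is $\max|y_i-y_j|$.

For (iii), let $r'$ now be the distance between $X/|X|$ and $Y/|Y|$, in the notation of the proof of Lemma~\ref{lem:one}. Set $r'=0$ if $X$ or $Y$ vanishes. We have $r'/r\le2|Z|/|X|$ and $\E[|X|^{-9/10};X\ne0]\le C$. By H\"older's inequality, $\mathcal G^c$ contributes at most $Ce^{-cn}$ to $\E(r'/\phi)^{1/2}$. A second-order expansion of \eqref{eq:ratio} gives
\[
\E(r'/\phi)^{1/2}=1+\ell(r)/n+O(n^{-3/2})
\]
uniformly in $r$, for a bounded function $\ell$. As $r\to0$, the scaled covariances $\Sigma_{ij}=n\operatorname{Cov}(S_i,S_j)$ satisfy
\[
\Sigma_{11},\Sigma_{12},\Sigma_{22},\Sigma_{33}\to5,\qquad\Sigma_{13},\Sigma_{23}\to1,\qquad\Sigma_{44}\to8 .
\]
Hence $\ell(r)\to\frac{25}{32}-\frac{15}{32}-\frac1{16}-\frac12=-\frac14$. Away from zero, $\phi(r)/r$ is bounded away from one. So $\E(r')^{1/2}\le e^{-1/(5n)}r^{1/2}$ for all $r$ and all large $n$. Iteration and Markov's inequality prove (iii).

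For Theorem~\ref{thm:fail} we argue as in \cite{DMP}. If $f$ is continuous and not constant, the rate in (i) at $(f(x_i))_{i\le m}$ can be made arbitrarily large by choosing many points. Any functional rate function is therefore infinite at every such $f$. The closed set $\{f:|f(x_1)|\ge1\}$ would then have superexponentially small probability, which contradicts (i).

\subsection{Proof of Theorem \ref{thm:bayes}}
Let $\pi_n$ be the prior, let $\mathcal L(f)$ be the likelihood ratio of $f$ to $f_*$, and put $\mathcal E_*=\min\mathcal E$. The minimum exists because $\mathcal E$ is continuous and coercive. Apply \eqref{eq:low} and the law of large numbers to small uniform balls around an element of $\mathcal M$. This gives
\[
\int\mathcal L\,d\pi_n\ge\exp\{-n^{2/3}(\mathcal E_*+o_P(1))\}.
\]
Since $\E\mathcal L(f)=1$, Markov's inequality and \eqref{eq:up} show that functions with large enough oscillation have negligible posterior mass. The same holds for functions with bounded oscillation and large $|f(N)|$, because
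\[
\log\mathcal L(f)\le\sum_i\big(\epsilon_i^2-\tfrac14(f-f_*)^2(X_i)\big).
\]
So we may restrict attention to $\|f\|_\infty\le C$.

Fix $\eta\in(0,1)$. Let $\mathcal F_J$ be the set of such functions for which $J$ is the smallest interval with endpoints in $\eta\mathbb Z$ that contains their range. Only finitely many $J$ occur. On $\mathcal F_J$ we have $\osc f\ge|J|-2\eta$ and $(f-f_J)(f_*-f_J)\le0$. The latter is the projection inequality used for convex misspecified models \cite{KV}. With $\Delta_i=(f-f_J)(X_i)$, it gives
\[
\mathcal L(f)/\mathcal L(f_J)\le Z(f):=\exp\sum_i\big(\epsilon_i\Delta_i-\tfrac12\Delta_i^2\big),\qquad\E Z(f)=1 .
\]
By \eqref{eq:up}, Markov's inequality and the law of large numbers for $\log\mathcal L(f_J)$,
\begin{equation}\label{eq:num}
\int_{\mathcal F_J}\mathcal L\,d\pi_n\le\exp\{-n^{2/3}(\mathcal E(J)-C\eta^{2/3}+o_P(1))\}.
\end{equation}

Suppose in addition that $\|f-f_J\|_{L^2}\ge\varepsilon/2$. The $\Delta_i$ are bounded, so for small $t>0$ Gaussian integration yields
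\[
\E\big[Z(f)e^{-t\sum_i(\epsilon_i^2-1)}\big]=\Big(\frac{e^t}{\sqrt{1+2t}}\,\E e^{-t\Delta_1^2/(1+2t)}\Big)^m\le e^{m(t^2-t\varepsilon^2/16)} .
\]
Since $\sum_i(\epsilon_i^2-1)=o_P(m)$, the bound \eqref{eq:num} improves by a factor $e^{-cm}$ on this part of $\mathcal F_J$, with $c$ independent of $\eta$.

If $f\in\mathcal F_J$ is at distance more than $\varepsilon$ from $\mathcal M$, then either $\|f-f_J\|_{L^2}\ge\varepsilon/2$ or $\operatorname{dist}_{L^2}(f_J,\mathcal M)\ge\varepsilon/2$. In the second case $\mathcal E(J)\ge\mathcal E_*+c$ by compactness, again with $c$ independent of $\eta$. For small $\eta$, both contributions are exponentially smaller than $\int\mathcal L\,d\pi_n$. This completes the proof.

\end{document}
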